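\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\tx}{\widetilde x}

\begin{document}
\begin{frontmatter}

\title{Prescribed Persistence Regions and Constrained Optimal Harvesting in Stochastic Lotka--Volterra Models Driven by L\'evy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies Lotka--Volterra communities in which one harvested species is driven by a L\'evy process and the others by Brownian motions. For a single species, persistence and the yield of a constant effort depend on the noise only through the stochastic growth rate. We prove that no such reduction is possible for communities. Take any three disjoint compact sets of noise laws with positive growth rate, a Gaussian part and light-tailed jumps, for example one-sided tempered stable jumps. We construct a community, of a size depending on the sets, that is positive recurrent on the first set, null recurrent on the second and transient on the third. The conclusion survives small perturbations of the coefficients. Six species suffice to separate any two such noises with the same growth rate. As a consequence, when the whole community is required to persist, the optimal harvesting effort can approximate any positive continuous function of the tempered stable parameters on a compact set, provided that this function does not exceed the single-species optimum.
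\end{abstract}

\end{frontmatter}

\section{Introduction}

Exploited populations are often restocked, and restocking programmes differ in their pattern as well as in their size. Some consist of many small releases and others of a few large ones. A basic question of resource management is whether this pattern affects the harvest that can be sustained, and whether some patterns are safer than others.

Deng and Zhang \cite{DZ} posed this question for the logistic model
\begin{equation}\label{DZ}
\dd x(t)=x(t)[a-h-bx(t)]\,\dd t+\tau x(t)\,\dd B(t)+\sigma x(t-)\,\dd L(t).
\end{equation}
Here $h$ is the harvesting effort and $L$ is a one-sided tempered stable process. Its L\'evy measure is $\nu(\dd z)=e^{-\lambda z}z^{-1-\beta}\dd z$ on $(0,\infty)$, and its jumps below $1$ are compensated. Equivalently, $\dd\ln x=\dd\xi-bx\,\dd t$, where $\xi$ is a L\'evy process with mean $\Phi=A-h$ and
\[
A=a-\frac{\tau^2}{2}+\int_0^\infty\big[\ln(1+\sigma z)-\sigma z\mathbf 1_{\{z\le1\}}\big]\nu(\dd z).
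\]
They showed that for $h<A$ the expected sustainable yield is
\begin{equation}\label{yield}
Y(h)=\lim_{t\to\infty}\E[hx(t)]=h(A-h)/b,
\end{equation}
and that the population does not persist for $h\ge A$. The optimal harvesting effort (OHE) is therefore $A/2$, and the maximum expected sustainable yield (MESY) is $A^2/(4b)$. They used these formulas to rank restocking patterns by $(\beta,\lambda)$, and proposed the multi-species case for further study.

In these formulas the pattern acts only through the number $A$. A similar reduction runs through the literature on stochastic Lotka--Volterra systems, where persistence conditions and optimal efforts are expressed by noise-corrected growth rates and interaction coefficients; see \cite{BMYY,LB} for models with jumps and \cite{RO} for Volterra--Lyapunov stable interactions. The general theory of coexistence rests on invasion rates \cite{HN}, which generically classify a large class of three-species diffusions \cite{HNS}. In the Lotka--Volterra case these rates are computed from the same data. Random switching \cite{BL} and catastrophes \cite{FMS} can reverse the outcome of competition, but they do so by changing the invasion rates. One might thus expect the structure of a L\'evy noise to be irrelevant once the growth rates are known.

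We show that this expectation fails completely. Consider the community
\begin{equation}\label{model}
\dd\ln x_i(t)=\Big[\Phi_i-\sum_{j=0}^n b_{ij}x_j(t)\Big]\dd t+\dd M_i(t),\qquad i=0,\dots,n,
\end{equation}
on the open orthant. Species $0$ is harvested and restocked: $\Phi_0=\Phi$ and $M_0(t)=\xi(t)-\Phi t$. For $i\ge1$ we have $M_i=\tau_iB_i$, where the Brownian motions $B_i$ are independent of each other and of $\xi$. The \emph{coefficients} of the community are the numbers $b_{ij}$, which may have either sign, and $\Phi_i,\tau_i$ for $i\ge1$. They stay fixed while $\xi$ ranges over a family of the following kind.

\begin{assumption}\label{ass}
$K$ is a compact metric space, and $(\xi_\vt)_{\vt\in K}$ are L\'evy processes with pairwise different laws such that:
\begin{enumerate}[label=(\roman*),nosep]
\item $\psi_\vt(s)=\ln\E e^{s\xi_\vt(1)}$ is finite and continuous in $\vt$ for each real $s$;
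\item $\xi_\vt$ has a positive mean and a nonzero Gaussian part;
\item the L\'evy measure $\nu_\vt$ of the relative jumps $z=e^{\Delta\xi_\vt}-1$ satisfies $\int_1^\infty e^{cz}\nu_\vt(\dd z)<\infty$ for some $c>0$.
\end{enumerate}
\end{assumption}

For model \eqref{DZ} we have $\nu_\vt(\dd z)=\sigma^\beta e^{-\lambda z/\sigma}z^{-1-\beta}\dd z$. Hence Assumption~\ref{ass} holds on every compact set of parameters $\vt=(\Phi,\tau,\sigma,\beta,\lambda)$ with positive entries and $\beta<2$.

We distinguish three fates, each required to hold from every initial state. The community is \emph{persistent} if the law of $x(t)$ converges in total variation to one probability measure on the open orthant. It is \emph{null recurrent} if it has no invariant probability measure there, but visits some compact subset at arbitrarily large times almost surely (a.s.). It \emph{collapses} if $\min_i x_i(t)\to0$ a.s. We answer three questions.

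\begin{enumerate}
\item \emph{Which sets of noises can be persistence regions?} For any partition of $K$ into three compact sets, some community is persistent on the first, null recurrent on the second and collapsing on the third. This holds for an open set of coefficients, and the number of species depends on the partition (Theorem~\ref{main}).
\item \emph{Is one pattern always safer than another?} It is not. For any two different noises as above with the same mean, some six-species community persists under the first and collapses under the second (Theorem~\ref{six}).
\item \emph{How do $\beta$ and $\lambda$ shape OHE and MESY when the community must persist?} On a compact parameter set, each can approximate any positive continuous function bounded by its single-species value (Theorem~\ref{harvest}).
\end{enumerate}

The construction has two parts. A feed-forward group of species turns a prescribed function of the noise law into the probability that a certain signal is positive. Five more species form a heteroclinic network, based on the cycle of May and Leonard \cite{ML}, which reads the sign of this signal once per turn. One sign moves the community towards the boundary and the other moves it away.

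Several ideas come from earlier work. Random branching of fluid limits is known for random walks in orthants \cite{FMM} and for polling systems \cite{FK}. The closest result that we know is a polling system whose stability depends on a whole service time distribution \cite{CFK}; see also \cite{Br} for the limits of deterministic fluid criteria. Our stability argument follows the fluid method of \cite{Dai}, and we view exponential drift as a soft reflection as in \cite{OO}. That monomials of abundances obey Lotka--Volterra equations goes back to \cite{Bre}. The universality theorems of \cite{Sm,KV} prescribe the dynamics of a deterministic community. Here the prescribed object is the response of one fixed community to a whole family of noises.

Section 2 analyses the five-species network and gives threshold conditions for the three fates (Theorem~\ref{threshold}). Section 3 constructs the feed-forward communities (Theorem~\ref{realize}). Section 4 proves the main results. Section 5 gives examples, and Section 6 discusses the scope of the results and some open problems.

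\section{Extinction and Persistence}

Throughout, Assumption~\ref{ass} holds, $b>0$ is fixed and $|\cdot|$ is the maximum norm. Positive constants $c,C$ may change from line to line and never depend on $\vt$. The mean and variance of $\xi_\vt(1)$ are continuous in $\vt$, by Assumption~\ref{ass}(i).

A \emph{driver} is a system \eqref{model} with $b_{00}=b$, $b_{ii}>0$, $b_{ij}=0$ for $j>i$, and $\tau_i\ge0$, which has the following property. For each $\vt$ there is a positive stationary solution $\tx(t)$, $t\in\mathbb R$, given by a fixed function of the noise increments before $t$, and each moment of $\tx(0)$ is bounded in $\vt$. We denote the law of $\tx(0)$ by $\pi_\vt$.

\begin{lemma}\label{driver}
Every driver has the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item The mean $x^*$ of $\pi_\vt$ solves $\sum_jb_{ij}x_j^*=\Phi_i$.
\item Every positive solution $x$ with the same noise as $\tx$ satisfies
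\[
|\ln x(t)-\ln\tx(t)|\le C\exp\Big(|\ln x(0)-\ln\tx(0)|-c\int_0^t\min_i\tx_i(s)\,\dd s\Big).
\]
\item The finite-dimensional distributions of $\tx$ are continuous in $\vt$, and $\{\pi_\vt\}$ is tight in the open orthant. Moreover, $\sup_{|t|\le\Delta}|\tx(t)-\tx(0)|\to0$ in probability as $\Delta\to0$, uniformly in $\vt$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{driver}}]
An integrable increment of a stationary process has mean zero. Applied to $\ln\tx_i$, this gives (i).

For (ii), triangularity gives positive weights $\omega_i$ with sum $1$ such that $\omega_jb_{jj}-\sum_{i>j}\omega_i|b_{ij}|\ge c$. The noise cancels in $d(t)=\sum_i\omega_i|\ln x_i-\ln\tx_i|$, and
\[
\dot d\le-c\sum_i|x_i-\tx_i|\le-c\,(1-e^{-d})\min_i\tx_i .
\]
Gronwall's inequality for $e^d-1$ proves (ii). Since $\int_0^\infty\min_i\tx_i\,\dd s=\infty$ a.s., $\pi_\vt$ is the only invariant law on the open orthant.

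For (iii), solve the system recursively on the closed orthant:
\[
x_i(t)=\frac{x_i(0)e^{\Xi_i(t)}}{1+b_{ii}x_i(0)\int_0^te^{\Xi_i}\dd s},\qquad
\Xi_i(t)=\Phi_it+M_i(t)-\sum_{j<i}b_{ij}\int_0^tx_j\,\dd s .
\]
If $\vt_k\to\vt$, then $\xi_{\vt_k}\to\xi_\vt$ in law in the Skorokhod space. The formula therefore shows that finite-dimensional distributions are jointly continuous in $(\vt,x(0))$. So any weak limit $\pi'$ of $\pi_{\vt_k}$ on the closed orthant is invariant for $\vt$. Its mean is $x^*(\vt)>0$, by the moment bounds.

Suppose that $x_j>0$ holds $\pi'$-a.s. for all $j<i$. Conditioning on $\{x_i>0\}$ gives another invariant law, under which $x_i$ has mean $x_i^*$ by the argument for (i). Hence $x_i^*=\pi'(x_i>0)\,x_i^*$. By induction $\pi'$ lives on the open orthant, so $\pi'=\pi_\vt$. This gives continuity, and tightness follows from the compactness of $K$. Finally, \eqref{model} gives $\E\sup_{|t|\le\Delta}|\ln\tx(t)-\ln\tx(0)|\le C\sqrt\Delta$ for $\Delta\le1$.
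\end{proof}

Fix a driver and an affine function $\Lambda$ of its abundances. Relabel its species as $0,6,7,\dots,n$, keeping their order. Fix $0<\gamma\le1/10$ and $r$ with $|r-1|\le2\gamma$. Add five species with $\dd\ln x_i=\kappa f_i(x)\,\dd t$, where
\begin{equation}\label{five}
\begin{aligned}
f_1&=1-x_1-2x_2, &\quad f_4&=1-x_4+\tfrac{3}{2\gamma}(x_1+x_2+x_3-1)+\eps\Lambda(x),\\
f_2&=1-x_2-2x_3+\gamma(1-x_5), & f_5&=2-x_4-x_5,\\
f_3&=1-x_3-(1+r)x_1.
\end{aligned}
\end{equation}
Call the resulting community $\Sigma(\eps,\kappa)$. Species $1,2,3$ displace each other cyclically. When species $2$ takes over, species $5$ declines if $\Lambda>0$, and species $4$ declines if $\Lambda<0$. Accordingly, set
\[
j_+=5,\qquad j_-=4,\qquad \rho_\pm=r\big(1\pm\tfrac32\gamma\big).
\]

Given $\kappa\ge1$, let $\kappa_i=\kappa$ for $1\le i\le5$ and $\kappa_i=1$ otherwise. For a system \eqref{model} put $\phi_i=\Phi_i/\kappa_i$, $R_{ij}=b_{ij}/\kappa_i$ and $Z_i=-\kappa_i^{-1}\ln x_i$. Then
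\begin{equation}\label{Z}
Z_i(t)=Z_i(0)-\phi_it-M_i(t)/\kappa_i+\sum_jR_{ij}\int_0^tx_j\,\dd s .
\end{equation}
Let $(\phi^\circ,R^\circ,\tau^\circ)$ be the data of $\Sigma(0,1)$. We call a system \emph{close} if $(\phi,R,\tau)$ lies within $\eps_0$ of these data, where $\eps_0$ is small. In particular $\Sigma(\eps,\kappa)$ is close for small $\eps$, whatever $\kappa$ is.

The matrix $R^\circ$ has a positive diagonal, and its negative entries lie below the diagonal. Taking $w_i=\varsigma^{\,i}$ with $\varsigma$ small, and then $\eps_0$ small, we obtain for all close systems
\begin{equation}\label{weights}
\sum_{i,j}w_iR_{ij}x_ix_j\ge c|x|^2\quad(x\ge0),\qquad
w_jR_{jj}-\sum_{i\ne j}w_iR_{ij}^-\ge c,
\end{equation}
where $R_{ij}^-=\max(-R_{ij},0)$. Define
\[
W=\sum_iw_ix_i/\kappa_i,\qquad V=\max\big(|Z|,\sqrt W\big).
\]

\begin{lemma}\label{apriori}
Every close system has a unique global positive solution. Fix $T\ge1$. If $N\ge2$ and $W(0)\le N^2$, the event
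\[
G_N=\Big\{\sup_{[0,TN]}W\le N^3,\ \sup_{[1,TN]}W\le N^{3/2},\ \sup_{[0,TN]}|M|\le N^{3/4}\Big\}
\]
has probability at least $1-CN^{-1/2}$, with $C$ independent of $\kappa$. If $V(0)\le N$, then $\E[\sup_{[0,TN]}V;E]=o(N)$ as $N\to\infty$ and $P(E)\to0$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{apriori}}]
By \eqref{weights} and $W\le C|x|$, the generator satisfies
\[
\mathcal LW\le C-c|x|^2\le C-cW^2,\qquad \mathcal L\ln(1+W)\le\frac{\mathcal LW}{1+W}\le C-c|x| .
\]
So $W$ does not explode, and by \eqref{Z} no abundance reaches zero in finite time. Comparison with $\dot y=C-cy^2$ gives $\E W(1)\le C$ for all initial states. The supermartingale inequality gives
\[
P\Big(\sup_{[s,t]}W\ge y\Big)\le\frac{\E W(s)+C(t-s)}{y}.
\]
Using this with $s=0$ and $s=1$, and Doob's inequality for $M$, we get the bound on $P(G_N)$.

For the last claim, we have $P(\sup\sqrt W\ge yN)\le C/y^2$, and
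\[
\sup|Z|\le CN+\sup|M|+C\int_1^{TN}|x|\,\dd s+C\int_0^1|x|\,\dd s .
\]
The two middle terms have $L^2$ norm $O(N)$, because $\E\int_1^{TN}|x|^2\dd s\le CN$. The last term has mean $O(\ln N)$, by the bound on $\mathcal L\ln(1+W)$.
\end{proof}

A \emph{fluid path} is a Lipschitz function $z\ge0$ such that, for some $\vt\in K$ and some measurable $u\ge0$,
\[
\dot z=R^\circ u-\phi^\circ,\qquad u_iz_i=0\quad\text{a.e. for all }i .
\]
The next lemma uses an oscillation estimate of the type introduced in \cite{BK}.

\begin{lemma}\label{compact}
(i) Let $R^k\to R^\circ$ and $\delta_k\to0$. Let $F^k\to F$ uniformly on $[0,T]$, where $F$ is Lipschitz. Suppose that $\ell^k$ is continuous and nondecreasing, $\ell^k(0)=0$, and
\[
z^k=z^k(0)-F^k+R^k\ell^k\ge-\delta_k,\qquad \int_0^T\mathbf 1_{\{z_i^k>\delta_k\}}\dd\ell_i^k\le\delta_k .
\]
Then, along a subsequence, $z^k(0)\to z(0)\in[0,\infty]^{n+1}$ and $\ell^k\to\int_0^\cdot u\,\dd s$ uniformly, with $u\ge0$ bounded. The function $z=z(0)-F+R^\circ\int_0^\cdot u\,\dd s$ is nonnegative, and $u_i=0$ a.e. on $\{z_i>0\}$. The same holds for the block of species $1,\dots,5$.

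(ii) Given $T$ and $\delta'>0$, the following holds for small $\eps_0$ and large $N$, uniformly in $\kappa\ge1$. On $G_N$ there is a fluid path $z$ with $\sup_{t\le T}|Z(Nt)/N-z(t)|\le\delta'$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{compact}}]
(i) Fix $s<t$ and write $I_i=\ell_i^k(t)-\ell_i^k(s)$. Between any two times at which $z_i^k\le\delta_k$, this coordinate changes by at most $2\delta_k$. Outside the convex hull of such times in $[s,t]$, the function $\ell_i^k$ grows by at most $\delta_k$. Therefore
\[
R^k_{ii}I_i\le C(t-s)+o(1)+\sum_{j\ne i}(R_{ij}^k)^-I_j ,
\]
uniformly in $s,t$. Multiplying by $w_i$, summing and using \eqref{weights}, we get $|I|\le C(t-s)+o(1)$. The Arzel\`a--Ascoli theorem gives a Lipschitz limit of $\ell^k$, and the other properties pass to the limit.

(ii) Suppose that the claim fails along a sequence with $N\to\infty$ and $\eps_0\to0$. We may assume that $\vt$ converges. On $G_N$ we have $Z_i\ge-\kappa_i^{-1}\ln(\kappa_iN^3/w_i)\ge-C\ln N$. Also $x_i\le e^{-\sqrt N}$ whenever $Z_i>\sqrt N$. So (i) applies to $z^k(t)=Z(Nt)/N$ and $\ell^k(t)=\int_0^tx(Ns)\,\dd s$, with $\delta_k=N^{-1/2}$. Replacing each infinite $z_i(0)$ by $z_i^k(0)$ gives fluid paths whose distance from $z^k$ tends to zero. This is a contradiction.
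\end{proof}

Let $e_i$ be the coordinate vectors and $v=e_2+e_3$.

\begin{lemma}\label{fluid}
There is $T\ge8$ such that, for small $\delta$, fluid paths on $[0,T]$ have the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $|z(0)|\le2$, then $z$ meets the ray $\{sv:s\ge0\}$ during $[1,T]$.
\item Let $|z_2(0)-1|\le2\delta$, $z_3(0)\ge1/2$, and $z_i(0)\le2\delta$ for $i\ne2,3$. Then $z_2$ first vanishes at a time $t_1=1+O(\delta)$. From a time $O(\delta)$ until $t_1$ we have $\dot z_2=-1$, $\dot z_3=r$, and $z_i=0$ for $i\ne2,3$.
\item Let $z_1(0),z_{j_\pm}(0)\ge1/5$ and $z_3(0)\ge3$, and let the other coordinates be at most $2\delta$. Then $z_1(1),z_{j_\pm}(1)\ge3/5$, and $z_i(1)=0$ for $i\ne1,3,j_\pm$.
\item Let $|z(0)-v|\le2\delta$ and $l=z_3(t_1)$. Then $z(t_2)=\widehat\rho\,v$ for some $t_2\in[5,8]$, where
\[
\widehat\rho=r\big(1+\tfrac32\gamma\omega\big)+O(\delta),\qquad
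\omega=\frac1l\int_{t_1}^{t_1+l}(1-u_5)\,\dd t\in[-1,1].
\]
Moreover, $|z|\ge3/5$ on $[0,t_2]$, $z_3\ge3/4$ on $[0,3/2]$, and $|z(t)-z_2(t)v|\ge c(t_2-t)$ on $[2,t_2]$. If $z_{j_\pm}(t)>0$ for some $t\in[t_1,t_1+5\delta]$, then $\omega=\pm1+O(\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{fluid}}]
We use repeatedly that $\dot z_i=0$ a.e. on $\{z_i=0\}$. Together with \eqref{weights}, this bounds $u$, so all fluid paths have a common Lipschitz constant. If the driver coordinates preceding $i$ vanish on an interval, then $\dot z_i=b_{ii}(u_i-x_i^*)$ there. Since $x^*$ is bounded below on $K$, induction shows that all driver coordinates vanish after a time $C$ times their initial maximum.

Put $q=1+\gamma(1-u_5)$ and $g=\frac3{2\gamma}(u_1+u_2+u_3-1)$. The other equations read
\begin{gather*}
\dot z_1=u_1+2u_2-1,\qquad \dot z_2=u_2+2u_3-q,\qquad \dot z_3=u_3+(1+r)u_1-1,\\
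\dot z_4=u_4-1-g,\qquad \dot z_5=u_4+u_5-2 .
\end{gather*}
Thus $u_5\le2$ and $|q-1|\le\gamma$.

\emph{The three phases.} While $z_1,z_2,z_3$ are all positive, they all decrease. This situation ends by time $z_1(0)$ and never recurs. Afterwards either all three vanish, or the path is in \emph{phase $i$} for some $i$. This means $z_i=0<z_{i+1}$, with indices taken cyclically in $\{1,2,3\}$. As long as $z_{i+1}>0$, the coordinate $z_i$ cannot leave zero, and this determines $u_i$. It follows that $\dot z_{i-1}>0$ and $u_{i-1}=0$. So $(\dot z_1,\dot z_2,\dot z_3)$ equals
\begin{equation}\label{phases}
(0,-q,r),\qquad(2q-1,0,-1),\qquad(-1,2-q,0)
\end{equation}
in phases $1,2,3$ respectively. The nonzero speeds lie in $[0.8,1.2]$, and phase $i$ is followed by phase $i+1$.

\emph{Species $4$ and $5$.} Let $D=z_4+z_5$. By considering the cases $z_4>0$ and $z_4=0<z_5$, we find
\begin{equation}\label{D}
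\dot D\le|g|-1\quad\text{a.e. on }\{D>0,\ |g|\le1\}.
\end{equation}
In phases $1$ and $3$ we have $g=0$. Where $z_1=z_2=z_3=0$, the first three equations give $u_1=(5-2q)/(5+4r)<0.4$ and $g=[q-1-(r-1)u_1]/(2\gamma)$. Hence $|g|\le0.9$ there. In phase $2$ we have $g=\frac32(1-u_5)$, so
\begin{equation}\label{toggle}
\dot z_5-\dot z_4=\tfrac12(1-u_5).
\end{equation}
If both $z_4$ and $z_5$ are positive in this phase, both decrease at speed at least $2$. If only $z_{j_\pm}$ is positive, then
\begin{equation}\label{lock}
u_5=1\mp1,\qquad \dot z_{j_\pm}=\tfrac12,
\end{equation}
and this continues until the phase ends.

(a) After the initial period, \eqref{phases}--\eqref{lock} show that $D-\frac34z_1$ decreases at speed at least $1/10$ wherever it is positive. So from some bounded time $T_1\ge1$ on, $D\le\frac34z_1$ and the driver coordinates vanish. If $z_1=z_2=z_3=0$ at $T_1$, then $z(T_1)=0$. Otherwise the path runs through a complete phase $1$ within a bounded time. During that phase only $z_2$ and $z_3$ are nonzero, and $z_2-z_3$ changes sign.

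(b) Phase $1$ starts by time $2\delta$, and $D$ vanishes by a time $O(\delta)$, by \eqref{D}. From then on $u_4=u_5=q=1$.

(c) Phase $2$ starts by time $3\delta$ and lasts beyond time $1$. The smaller of $z_4,z_5$ vanishes by a time $O(\delta)$. Now use \eqref{phases} and \eqref{lock}.

(d) By (b), $z(t_1)=le_3$ with $l=1+r+O(\delta)$. Phase $2$ lasts for a time $l$. At its end,
\[
z_1=l(1+2\gamma\omega),\qquad z_5-z_4=l\omega/2,\qquad D\le l/2 .
\]
Phase $3$ lasts for a time $l(1+2\gamma\omega)>l/2$, so $D=0$ at its end. During phase $3$ we have $\dot z_2=1+\gamma(\dot z_5-\dot z_4)$. It therefore ends with
\[
z_2=l(1+2\gamma\omega)-\gamma l\omega/2=l\big(1+\tfrac32\gamma\omega\big).
\]
In the next phase $1$, the coordinates $z_2$ and $z_3$ meet at $r/(1+r)$ times this value. This gives $\widehat\rho$ and $t_2$. The three inequalities follow from \eqref{phases}, and the last claim follows from \eqref{lock}.
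\end{proof}

We now fix $\eta>0$ and assume that there are numbers $p_+=p(\vt)$ and $p_-=1-p(\vt)$ with
\begin{equation}\label{signal}
\pi_\vt(\Lambda>2)\ge p_+-\eta,\qquad \pi_\vt(\Lambda<-2)\ge p_--\eta\qquad(\vt\in K).
\end{equation}
The remaining constants are chosen in the following order: a small $\delta$; the number $\eps_0$ given by Lemma~\ref{compact}(ii) for $\delta'=\delta^2/20$; a large scale $N_0$; then $\eps$; then $\kappa$. Define
\begin{align*}
\mathcal F&=\{Z_2\ge1,\ W\le Z_2^2,\ |Z-Z_2v|\le\delta Z_2\},\\
\mathcal I(N)&=\{W\le N^2,\ |Z_2-N|\le\delta N,\ |Z_i|\le\delta N\text{ for }i\ne2,3\},\\
\mathcal J_\pm(N)&=\{W\le N^2,\ Z_1\ge N/4,\ Z_{j_\pm}\ge N/4,\ |Z_i|\le\delta N\text{ for }i\ne1,3,j_\pm\}.
\end{align*}
By Lemmas \ref{apriori}, \ref{compact}(ii) and \ref{fluid}(a)--(c), each of the following steps succeeds with probability at least $1-CN^{-1/2}$. This holds for all large $N$, uniformly over close systems.
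\begin{enumerate}[label=(S\arabic*),nosep]
\item Starting with $V=N$, at some time in $[N,TN]$ either $V\le N/4$, or the state lies in $\mathcal F$ with $N/10\le Z_2\le C_0N$.
\item Starting in $\mathcal I(N)$ with $Z_3\ge4N$, the state enters $\mathcal I(N/2)$ by time $N$.
\item Starting in $\mathcal J_\pm(N)$ with $Z_3\ge4N$, the state at time $N$ lies in $\mathcal J_\pm(2N)$.
\end{enumerate}
Fluid paths do not determine the sign in the passage from $\mathcal I$ to $\mathcal J_\pm$. The next lemma shows that $\Lambda$ does.

\begin{lemma}\label{decision}
If $\delta$ is small and $N_0$ is large, there are $\eps$, $\kappa$ and a neighbourhood $\mathcal U$ of the coefficients of $\Sigma(\eps,\kappa)$ with the following property. Every system in $\mathcal U$ is close, and from any state in $\mathcal I(N_0)$ with $Z_3\ge4N_0$,
\[
P\big(x(2N_0)\in\mathcal J_\pm(N_0)\big)\ge p_\pm-6\eta\qquad(\vt\in K).
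\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{decision}}]
We first consider $\Sigma(\eps,\kappa)$, in which the driver is autonomous. Define the deterministic time
\[
t^*=Z_2(0)+\gamma\big(Z_4(0)-Z_5(0)\big)+\tfrac32Z_1(0)=N_0(1+O(\delta)).
\]

\emph{Step 1: the signal.} By \eqref{signal} and Lemma~\ref{driver}(iii), there is $\Delta\in(0,1]$, independent of $N_0$, such that $\pm\Lambda(\tx)\ge3/2$ on $J=[t^*-\Delta,t^*+\Delta]$ with probability at least $p_\pm-2\eta$. Choose $\zeta>0$ with $\pi_\vt(\min_ix_i<\zeta)\le\eta/2$ for all $\vt$. By Markov's inequality,
\[
\int_0^{N_0/2}\min_i\tx_i\,\dd s\ge\zeta N_0/4
\]
with probability at least $1-\eta$. The initial driver state has $|\ln x_i|\le\delta N_0$. Take $\delta<c\zeta/8$, with $c$ from Lemma~\ref{driver}(ii). For large $N_0$, that lemma, tightness and Lemma~\ref{apriori} show that
\begin{equation}\label{good}
\pm\Lambda(x)\ge1\ \text{on }J,\qquad|\Lambda(x)|\le CN_0^3\ \text{on }[0,2N_0]
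\end{equation}
with probability at least $p_\pm-4\eta$. Choose $\eps$ so small that $\Sigma(\eps,\kappa)$ is close with margin $\eps_0/2$, and that on \eqref{good} the input $\chi=\eps\Lambda(x)$ satisfies
\begin{equation}\label{input}
\pm\chi\ge\eps\ \text{on }J,\qquad|\chi|\le\Delta/N_0\le1/100\ \text{on }[0,2N_0].
\end{equation}

\emph{Step 2: the response.} We claim that for large $\kappa$, condition \eqref{input} implies $Z_{j_\pm}(2N_0)\ge2N_0/5$, for all the initial states considered. This is a statement about the ordinary differential equations \eqref{five}. Suppose that it fails along a sequence of inputs and initial states with $\kappa\to\infty$.

The five abundances are $O(\kappa)$ initially, and they remain so by \eqref{five}. Also $Z_3\ge2N_0$ throughout. Pass to a subsequence along which $t^*$ converges and $\chi$ converges weakly-$*$. By Lemma~\ref{compact}(i) with $\delta_k=\kappa^{-1/2}$, we may assume that $(Z_1,\dots,Z_5)$ converges to a solution $z$ of the fluid equations with $g$ replaced by $g+\chi$.

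As in Lemma~\ref{fluid}(b), $z_1=z_4=z_5=0$ from a time $O(\delta N_0)$ until the first zero $t_1$ of $z_2$. Before $t_1$ we have $u_2=u_3=0$, and the equations give
\[
\frac{\dd}{\dd t}\big[z_2+\gamma(z_4-z_5)+\tfrac32z_1\big]=-1-\gamma\chi .
\]
Hence $|t_1-t^*|\le\Delta/5$.

On $[t^*-3\Delta/4,\,t^*-\Delta/2]$ we thus have $x_2,x_3\to0$ uniformly, and $\ln x_i=o(\kappa)$ for $i=1,4,5$. Comparison with the logistic equation gives the following fact. If $\dot y=\kappa y(f-y)$ on an interval, $0<f_-\le f\le f_+$, and $\ln y=o(\kappa)$ initially, then $f_--o(1)\le y\le f_++o(1)$ uniformly away from the left endpoint. Apply this to $x_1$, $x_4$ and $x_5$ in turn, and write $m=x_1+x_2+x_3$. For large $\kappa$, at time $t^*-\Delta/2$ we obtain
\begin{equation}\label{region}
\pm(m-1)>-\gamma\eps/6,\qquad\pm(x_4-1)>\eps/2,\qquad\pm(1-x_5)>0 .
\end{equation}

These inequalities persist until $t^*+\Delta/2$, because the vector field points strictly inwards on each face of the region. Indeed,
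\[
\dot m/\kappa=m(1-m)+\gamma x_2(1-x_5)-(r-1)x_1x_3 ,
\]
so on the first face $\pm\dot m/\kappa\ge m\gamma\eps/6-o(1)>0$. On the second face $\pm f_4\ge-\eps/2-\eps/4+\eps>0$. On the third face $\mp f_5=\pm(x_4-1)>0$.

It follows that $\pm(1-u_5)\ge0$ on $[t_1,t^*+\Delta/2]$. The limit path is in phase $2$ on $[t_1,2N_0]$, where
\[
\min(z_4,z_5)=0,\qquad \dot z_5-\dot z_4=\tfrac12(1-u_5)+\chi .
\]
So $z_{j_\pm}$ is positive immediately after $t_1$. As in \eqref{lock}, it then grows at speed at least $0.49$. This gives $z_{j_\pm}(2N_0)\ge0.49(2N_0-t_1)>2N_0/5$, a contradiction. Fix a $\kappa$ for which the claim holds.

\emph{Step 3: perturbation.} Run a close system with this $\kappa$ and the system $\Sigma(\eps,\kappa)$ from the same state, with the same $\xi$ and $B_i$. With probability $1-O(N_0^{-1/2})$, both satisfy $W\le N_0^3$ on $[0,2N_0]$. On that set the drift in \eqref{Z} is Lipschitz in $Z$. By Gronwall's inequality, if $\mathcal U$ is small enough, every system in $\mathcal U$ has $Z_{j_\pm}(2N_0)\ge N_0/3$ with probability at least $p_\pm-5\eta$.

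Finally, on $G_{N_0}$ the rescaled process is within $\delta'$ of a fluid path as in Lemma~\ref{fluid}(b). At time $2$ this path is in phase $2$, with $z_1\ge1/2$, $\min(z_4,z_5)=0$ and all driver coordinates zero. So on $G_{N_0}$ the bound $Z_{j_\pm}(2N_0)\ge N_0/3$ implies $x(2N_0)\in\mathcal J_\pm(N_0)$.
\end{proof}

Start in $\mathcal F$ with $Z_2=N$. Let $S$ be the first entrance time of $\mathcal F$ after time $2N$, and let $N'=Z_2(S)$. We call this a \emph{cycle}, and say that it \emph{succeeds} on the event
\[
\Gamma=\Big\{S\le8N,\ \ \max_iZ_i\ge N/2\text{ on }[0,S],\ \ \rho_--\eta\le N'/N\le\rho_++\eta\Big\}.
\]

\begin{lemma}\label{cycle}
If $\delta$ is small and $N_0$ is large, then for all systems in $\mathcal U$ and all large $N$,
\[
P(\Gamma)\ge1-CN^{-1/2},\qquad P\big(\Gamma,\ |N'/N-\rho_\pm|\le\eta\big)\ge p_\pm-8\eta .
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{cycle}}]
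On $G_N$ the process follows a fluid path as in Lemma~\ref{fluid}(d). The state at time $t_2N$ lies in $\mathcal F$, and the bound on $|z-z_2v|$ gives $0\le t_2-S/N\le C\delta$. Hence $N'/N=\widehat\rho+O(\delta)$. This shows that $G_N\subset\Gamma$ for small $\delta$.

Choose $k$ with $N_*=2^kN_0\in(\delta N/2,\delta N]$. On $G_N$ the state enters $\mathcal I(N_*)$ before time $t_1N$, by Lemma~\ref{fluid}(b). From the first such entrance, consider the successive steps
\[
\mathcal I(N_*)\to\dots\to\mathcal I(2N_0)\to\mathcal I(N_0)\to\mathcal J_\pm(N_0)\to\mathcal J_\pm(2N_0)\to\dots\to\mathcal J_\pm(N_*).
\]
Their time limits add up to at most $5N_*$. On $G_N$ we have $Z_3\ge N/2\ge4N_*$ until time $3N/2$, so the condition on $Z_3$ holds at the start of each step. We apply the strong Markov property with (S2), Lemma~\ref{decision} and (S3). The probability that $G_N$ occurs and all steps succeed is at least
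\[
p_\pm-6\eta-C\sum_{j\ge0}(2^jN_0)^{-1/2}-CN^{-1/2}\ge p_\pm-8\eta .
\]
On this event $Z_{j_\pm}\ge\delta N/8$ and $|Z_2|\le\delta^2N$ at some time $tN$ with $t\le t_1+5\delta$. Then $z_{j_\pm}(t)>0$ and $z_2(t)=O(\delta)$, so $t>t_1$ by Lemma~\ref{fluid}(b). Lemma~\ref{fluid}(d) gives $N'/N=\rho_\pm+O(\delta)$.
\end{proof}

\begin{theorem}\label{threshold}
Fix $\gamma$ and $r$ as above, and a function $p:K\to[0,1]$ with finitely many values. Let $\rho$ equal $\rho_+$ with probability $p(\vt)$ and $\rho_-$ otherwise. There is $\eta>0$, depending only on $\gamma$, $r$ and the values of $p$, with the following property. If a driver and an affine function $\Lambda$ satisfy \eqref{signal}, then there are $\eps$ and $\kappa$ such that, for every community near $\Sigma(\eps,\kappa)$ with all $\tau_i>0$ and for every $\vt\in K$:
\begin{enumerate}[label=(\roman*),nosep]
\item if $\E\rho<1$, the community is persistent;
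\item if $\E\ln\rho<0$ and $\E\rho>1$, it is null recurrent;
\item if $\E\ln\rho>0$, it collapses.
\end{enumerate}
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{threshold}}]
In case (ii) there is $s\in(0,1)$ with $\E\rho^s<1$. In case (iii) there is $s\in(0,1/2)$ with $\E\rho^{-s}<1$. By Lemma~\ref{cycle}, there is a large $N_1$ such that
\begin{equation}\label{moment}
\big|\E[(N'/N)^s;\Gamma]-\E\rho^s\big|\le C\eta\qquad(|s|\le1,\ N\ge N_1),
\end{equation}
with an absolute constant $C$. Choose $\eta$ so that the finitely many strict inequalities for moments of $\rho$ survive this error.

The process is Feller, by Gronwall's inequality. Each $\ln x_i$ has an independent Brownian component, the drift is locally bounded, and there is no explosion. By Girsanov's theorem, every transition probability is equivalent to Lebesgue measure. Compact sets are therefore petite \cite[Chapter~6]{MTbook}. We use the following criterion from \cite{MT}. Suppose that a closed petite set is reached a.s. from every state, that the mean time of the first visit to it after time $1$ is bounded over initial states in it, and that a skeleton chain is irreducible. Then the transition probabilities converge in total variation to a unique invariant law.

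\emph{Recurrence in cases (i) and (ii).} Take $s\in(0,1]$ with $\E\rho^s<1$, choosing $s=1$ in case (i). By \eqref{moment}, $\E[(N')^s;\Gamma]\le c_0N^s$ with $c_0<1$.

Starting with $V=N$, perform (S1). Stop if it ends with $V\le N/4$, and otherwise perform $k$ cycles. Stop also at the first failure, no later than its time limit. The resulting stopping time $S'$ satisfies $N\le S'\le C_kN$. For fixed $k$, the probability of a failure tends to zero as $N\to\infty$. Since $V\le2Z_2$ on $\mathcal F$, Lemma~\ref{apriori} gives
\[
\E V(S')^s\le\big[4^{-s}+(2C_0)^sc_0^k+o(1)\big]N^s\le c_1N^s\qquad(N\ge N_2),
\]
where $c_1<1$ if $k$ and then $N_2$ are large. By iteration, the compact set $\{V\le N_2\}$ is reached a.s. from every state. When $s=1$, the mean time needed is at most $C_kV(0)/(1-c_1)$. Since $\E V(1)$ is bounded over compact sets of initial states, the criterion above proves (i).

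\emph{No invariant law in case (ii).} Here $\E[N';\Gamma]\ge N$. Start in the set $\mathcal F_1=\mathcal F\cap\{Z_2\ge2N_1\}$, which has nonempty interior. Perform cycles, and let $N^{(k)}$ be the value of $Z_2$ after $k$ of them. Call the sequence \emph{alive} until a cycle fails or $N^{(k)}<N_1$.

The sequence $(N^{(k)}-N_1)\mathbf 1_{\text{alive}}$ is a submartingale. Hence $\E[N^{(k)};\text{alive}]\ge N_1$ for every $k$. A cycle started while alive succeeds with probability at least $1/2$. It then lasts at least $2N^{(k)}$ and avoids $\mathcal C=\{V<N_1/2\}$. So the mean hitting time of $\mathcal C$ from $\mathcal F_1$ is infinite.

From any point of $\mathcal C$, the state at time $1$ lies in $\mathcal F_1$ with positive probability. The unit-time skeleton therefore has infinite mean return time to $\mathcal C$ from each of its points. An invariant law would charge $\mathcal C$, contradicting Kac's formula.

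\emph{Collapse in case (iii).} Now $\E[(N')^{-s};\Gamma]\le c_0N^{-s}$ with $c_0<1$ and $0<s<1/2$. Start in $\mathcal F_1$. Put $Q_k=(N_1/N^{(k)})^s$ while the sequence is alive, and $Q_k=1$ afterwards. While it is alive, the conditional mean of $Q_{k+1}$ is at most
\[
c_0Q_k+C(N^{(k)})^{-1/2}\le(c_0+CN_1^{-1/2})Q_k\le c_1Q_k ,
\]
where $c_1<1$ for large $N_1$. So the sequence stays alive for ever with probability at least $1-2^{-s}$. Since $\E[Q_k;\text{alive}]\le c_1^k$, we have $N^{(k)}\to\infty$ a.s. on that event. By the definition of $\Gamma$, the event $E=\{\min_ix_i(t)\to0\}$ then occurs.

From an arbitrary state, repeat (S1) until the state lies in $\mathcal F_1$ or in $\{V\le N_2\}$, where $N_2\ge20N_1$ is large. Each repetition divides $V$ by at least $4$, so the total failure probability is at most $CN_2^{-1/2}\le1/2$. From the compact set $\{V\le N_2\}$, the interior of $\mathcal F_1$ is reached with probability bounded below. Thus $\inf_xP_x(E)>0$. By L\'evy's zero--one law, $P_{x(t)}(E)\to\mathbf 1_E$ a.s. Hence $P_x(E)=1$ for every $x$.
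\end{proof}

\section{Stationary Distributions}

In this section we construct drivers that satisfy \eqref{signal}. Mean abundances cannot serve as the signal, since by Lemma~\ref{driver}(i) they depend on the noise only through $\Phi$. We use the amplitude of a centred fluctuation instead.

\begin{lemma}\label{moments}
Species $0$ alone is a driver. The moments $\mu_k(\vt)$, $k\ge1$, of its stationary law are continuous and separate the points of $K$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{moments}}]
Since $\Phi>0$, the process
\[
\tx_0(t)=\Big(b\int_{-\infty}^te^{\xi(s)-\xi(t)}\dd s\Big)^{-1}
\]
is a positive stationary solution. We have $\mathcal Lx^k=\psi(k)x^k-bkx^{k+1}\le C_k-x^k$, so each moment is bounded in $\vt$. Stationarity gives the classical recursion (see \cite{BY})
\[
\mu_1=\Phi/b,\qquad bk\,\mu_{k+1}=\psi(k)\mu_k .
\]
The moments are therefore continuous, and they determine $\Phi$ and all $\psi(k)$. Let $\tau$ be the Gaussian coefficient of $\xi$, and let $\varrho(\dd z)=\tau^2\delta_0(\dd z)+z^2\nu_\vt(\dd z)$. The L\'evy--Khintchine formula gives
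\[
\psi(k)=k\psi(1)+\sum_{j=2}^k\binom kj\int z^{j-2}\varrho(\dd z).
\]
So all moments of the finite measure $\varrho$ are determined. By Assumption~\ref{ass}(iii) they determine $\varrho$, and hence $\tau$ and $\nu_\vt$. Together with $\Phi$, these determine the law of $\xi$.
\end{proof}

The \emph{base driver} consists of species $0$ and two independent species, each satisfying $\dd\ln x=(1-x)\,\dd t+\sqrt2\,\dd B$. Let $X,U_1,U_2$ be their stationary values at time $0$. These are independent, and $U_1,U_2$ are exponential with mean $1$.

Let $F=(F_\vt)$ be a family of functions of the three noises, each of whose moments is bounded in $\vt$. Call $F$ \emph{realizable} if, for all $q<\infty$ and $\eps>0$, there are a driver, obtained from the base driver by adding species with $\tau_i=0$, and an affine function $\Lambda$ such that
\[
\sup_{\vt\in K}\|\Lambda(\tx(0))-F_\vt\|_{L^q}\le\eps .
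\]
Neither the driver nor $\Lambda$ may depend on $\vt$. Two such extensions can be merged into one. So the realizable families form a vector space, which is closed under convergence in every $L^q$ uniformly in $\vt$.

\begin{lemma}\label{power}
In any such extension, let $g$ equal $1$ plus a nonnegative linear combination of stationary abundances. Then $g(0)^\alpha/\E g(0)^\alpha$ is realizable for $\alpha=1,2$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{power}}]
Add two species $y$ and $y'$ with
\[
\dd\ln y=k_1(g-y)\,\dd t,\qquad \dd\ln y'=\big[\alpha k_1(g-y)+k_2(1-y')\big]\dd t .
\]
These equations have the form \eqref{model} and preserve triangularity. Let $\bar g_s(t)$ be the average of $g$ over $[t-s,t]$. Differentiation shows that a stationary solution is
\[
\frac1{y(t)}=\int_0^\infty e^{-s\,\bar g_{s/k_1}(t)}\dd s,\qquad
y'=\frac{y^\alpha}{Q},\qquad Q(t)=k_2\int_0^\infty e^{-k_2s}y(t-s)^\alpha\,\dd s .
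\]
We have $1\le y\le\sup_s\bar g_s$ and $0<y'\le y^\alpha$. The maximal ergodic inequality $\|\sup_s\bar g_s\|_q\le\frac q{q-1}\|g\|_q$ bounds their moments. So the enlarged system is a driver.

Since $g\ge1$,
\[
\E\Big|\frac1{y(0)}-\frac1{g(0)}\Big|\le\int_0^\infty se^{-s}\,\E|\bar g_{s/k_1}(0)-g(0)|\,\dd s .
\]
By Lemma~\ref{driver}(iii) and the moment bounds, the right side tends to zero as $k_1\to\infty$, uniformly in $\vt$. Hence $y(0)\to g(0)$ in every $L^q$, uniformly in $\vt$.

Now fix $k_1$. The variance of $Q(0)$ is the integral of $k_2^2/(k_2^2+\omega^2)$ against the spectral measure of the centred process $y^\alpha-\E y^\alpha$. This process is a factor of the noise increments and hence ergodic. So the variance decreases to zero as $k_2\downarrow0$. It is continuous in $\vt$, by Lemma~\ref{driver}(iii) and the moment bounds. Dini's theorem makes the convergence uniform. Since $Q\ge1$, we obtain $y'(0)\to y(0)^\alpha/\E y(0)^\alpha$ in every $L^q$, uniformly in $\vt$.
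\end{proof}

\begin{lemma}\label{product}
If $F$ and $G$ are realizable, then so is $FG-\E[FG]$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{product}}]
By H\"older's inequality we may assume that $F$ and $G$ are affine functions of the abundances of one driver. Then $FG$ is a linear combination of $1$ and of terms $y$ and $y^2$, where $y$ is an abundance or a sum of two abundances. As $\eps\downarrow0$,
\begin{align*}
\frac1\eps\Big[\frac{1+\eps y}{\E(1+\eps y)}-1\Big]&\to y-\E y,\\
\frac1{\eps^2}\Big[\frac{(1+\eps y)^2}{\E(1+\eps y)^2}-\frac{1+2\eps y}{\E(1+2\eps y)}\Big]&\to y^2-\E y^2 ,
\end{align*}
in every $L^q$ and uniformly in $\vt$. The left sides are realizable by Lemma~\ref{power}.
\end{proof}

\begin{theorem}\label{realize}
For all continuous functions $\varphi_1,\varphi_2$ on $K$, the family
\[
\varphi_1(\vt)(U_1-1)+\varphi_2(\vt)(U_2-1)
\]
is realizable.
\end{theorem}

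\begin{proof}[\textbf{Proof of Theorem \ref{realize}}]
By linearity and symmetry it suffices to treat the first term. Define
\[
P_0=1,\qquad a_k(\vt)=\E[XP_k],\qquad P_{k+1}=XP_k-a_k .
\]
Each $P_k$ is realizable, by Lemma~\ref{product}. We have $P_k=X^k-\sum_{j<k}a_jX^{k-1-j}$, and $\E P_k=0$ for $k\ge1$. Hence
\[
\mu_k=\sum_{j<k}a_j\mu_{k-1-j},\qquad\mu_0=1 .
\]
By Lemma~\ref{moments}, the functions $a_k$ are continuous and separate the points of $K$.

Let $\mathcal A$ be the set of $\varphi\in C(K)$ for which $F=\varphi(\vt)(U_1-1)$ is realizable. It is a closed subspace containing the constants. For $\varphi\in\mathcal A$, the variable $F$ is centred and independent of $X$. So its product with any polynomial in $X$ is centred. By Lemma~\ref{product}, the families $P_kF$, $X\cdot(P_kF)$ and $P_{k+1}F$ are realizable. Therefore so is
\[
a_kF=X\cdot(P_kF)-P_{k+1}F .
\]
Thus $\mathcal A$ contains every polynomial in the $a_k$. The Stone--Weierstrass theorem gives $\mathcal A=C(K)$.
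\end{proof}

\section{Optimal Harvesting}

We can now prove the main results. We say that species $0$ is \emph{autonomous} if $b_{00}=b$ and $b_{0j}=0$ for $j\ge1$. With tempered stable noise, it then obeys exactly \eqref{DZ}.

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold, and let $K$ be the disjoint union of compact sets $K_1,K_2,K_3$. There are $n$ and a nonempty open set of coefficients, with all $\tau_i>0$, for which community \eqref{model} has a global positive solution and
\begin{enumerate}[label=(\roman*),nosep]
\item is persistent for every $\vt\in K_1$;
\item is null recurrent for every $\vt\in K_2$;
\item collapses for every $\vt\in K_3$.
\end{enumerate}
The open set contains communities in which species $0$ is autonomous.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Take $\gamma=1/10$ and $r=1.01$, so that $\rho_+=1.1615$ and $\rho_-=0.8585$. Define $F$ and $p=P(F>0)$ by the following table, whose last two columns are rounded.
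\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Set & $F$ & $p$ & $\E\rho$ & $\E\ln\rho$\\ \hline
$K_1$ & $U_1-1$ & $1/e$ & $0.970$ & $-0.0414$\\
$K_2$ & $U_1-U_2$ & $1/2$ & $1.010$ & $-0.0014$\\
$K_3$ & $1-U_1$ & $1-1/e$ & $1.050$ & $\phantom{-}0.0385$\\ \hline
\end{tabular}
\end{center}
The three rows are the three cases of Theorem~\ref{threshold}. Let $\eta$ be given by that theorem. Choose $k>0$ with $P(|kF|\le3)\le\eta/2$ in each row.

A function that is constant on each $K_i$ is continuous on $K$. So $kF$ is realizable, by Theorem~\ref{realize}. Hence there are a driver and an affine function $\Lambda$ with $P(|\Lambda(\tx(0))-kF|>1)\le\eta/2$ for all $\vt$. This gives \eqref{signal}, and Theorem~\ref{threshold} applies. Perturbing only the $\tau_i$ keeps species $0$ autonomous.
\end{proof}

\begin{theorem}\label{six}
Let $\xi$ and $\xi'$ be L\'evy processes with different laws and the same mean, which satisfy Assumption~\ref{ass}. There is a nonempty open set of six-species communities \eqref{model} that are persistent under $\xi$ and collapse under $\xi'$. It contains communities in which species $0$ is autonomous.
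\end{theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{six}}]
Use species $0$ alone as the driver. By Lemma~\ref{moments}, its stationary laws $\pi$ and $\pi'$ are different and have the same mean. The difference of their tail functions is right-continuous, is not identically zero, and has integral zero. So there is a level $y$, which is an atom of neither law, such that
\[
p:=\pi(y,\infty)<p':=\pi'(y,\infty).
\]
Put $r=1-\frac32\gamma(p+p'-1)$. If $\rho_+$ has probability $p$, then
\[
\E\rho=1-\tfrac32\gamma(p'-p)+O(\gamma^2).
\]
If it has probability $p'$, then
\[
\E\ln\rho=\tfrac32\gamma(p'-p)+O(\gamma^2).
\]
For small $\gamma$ these are cases (i) and (iii) of Theorem~\ref{threshold}. Condition \eqref{signal} holds for $\Lambda=k(x_0-y)$ with $k$ large.
\end{proof}

We return to model \eqref{DZ}. Let $\Theta$ be a compact set of parameters $\theta=(\tau,\sigma,\beta,\lambda)$ with positive entries and $\beta<2$. Let $a$ be a continuous function of $\theta$ such that $A(\theta)>0$. For example, $a$ may be constant, or it may be adjusted so that $A$ is constant. In a community where species $0$ obeys \eqref{DZ}, call a constant effort $h\ge0$ \emph{sustainable} if the community is persistent. The MESY is
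\[
Y^*(\theta)=\sup\{Y(h):h\text{ is sustainable}\}.
\]

\begin{theorem}\label{harvest}
Let $H$ be continuous on $\Theta$ with $0<H\le A/2$, and let $\eps>0$. There is a community \eqref{model}, in which species $0$ obeys \eqref{DZ} and all $\tau_i>0$, such that for every $\theta\in\Theta$:
\begin{enumerate}[label=(\roman*),nosep]
\item every effort $h\in[0,H(\theta)]$ is sustainable;
\item every sustainable effort that yields at least as much as $H(\theta)$ lies in $[H(\theta),H(\theta)+\eps)$;
\item $0\le Y^*(\theta)-H(\theta)\big(A(\theta)-H(\theta)\big)/b\le\eps A(\theta)/b$.
\end{enumerate}
In particular, every continuous function on $\Theta$ with values in $(0,A^2/(4b)]$ is a uniform limit of MESY functions of such communities.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{harvest}}]
Index the process $\xi$ by $\vt=(\theta,h)$. Let $K_2=\emptyset$ and
\[
K_1=\{0\le h\le H(\theta)\},\qquad K_3=\{H(\theta)+\eps\le h\le A(\theta)-H(\theta)\}.
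\]
These sets are compact and disjoint. On their union $\Phi=A-h\ge H>0$, and different points give different laws. By Theorem~\ref{main}, some community with species $0$ autonomous is persistent on $K_1$ and collapses on $K_3$. This proves (i).

A sustainable effort satisfies $h<A$, and its yield is given by \eqref{yield}. Thus $Y(h)\ge Y(H)$ holds exactly when $H\le h\le A-H$. Since the efforts in $K_3$ are not sustainable, (ii) follows. Part (iii) follows from (i), (ii) and $Y'\le A/b$. For the last claim, given a target function $y$, take $H=\big(A-\sqrt{A^2-4by}\big)/2$.
\end{proof}

\section{Examples}

The following examples are direct applications of the theorems and involve no simulation.

\subsection*{(1) Dependence of OHE on $(\beta,\lambda)$}

Take the baseline values $a=1.5$, $b=0.1$, $\tau^2=0.01$ and $\sigma=0.005$ of \cite{DZ}, and let $(\beta,\lambda)\in[0.1,1.9]\times[0.1,4]$. The inequality $\ln(1+y)\ge y-y^2/2$ gives
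\[
A\ge a-\frac{\tau^2}2-\frac{\sigma^2}{2(2-\beta)}>1.49 .
\]
Theorem~\ref{harvest} therefore applies to $H=(\beta+\lambda)/10$. This function increases in both parameters, whereas the single-species optimum computed in \cite{DZ} decreases in both. The theorem also applies to $H=0.4+0.3\sin(20\beta)\sin(20\lambda)$, whose heat map is a chequerboard.

\subsection*{(2) Patterns with equal summary statistics}

Choose one pair $(\beta,\lambda)$ from each of the four management paradigms of \cite{DZ}, and adjust $a$ so that the four values of $\Phi$ coincide and are positive. In any community, the equilibria of all subcommunities and the invasion rates at these equilibria are then the same for the four patterns. Nevertheless, by Theorem~\ref{main}, each of the $3^4$ assignments of fates occurs in some community. Similarly, Theorem~\ref{six} separates two different admissible noises even if any finite number of their initial cumulants agree.

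\section{Analysis and Conclusions}

\subsection*{(1) The role of the noise structure}

In our harvesting examples, the yield of a sustainable effort is always $h(A-h)/b$. The structure of the noise decides which efforts are sustainable. Growth rates and interaction coefficients determine the two factors $\rho_\pm$ by which one turn of the cycle multiplies the logarithmic depth of the rarest species. They do not determine how often each factor occurs. Sections 2 and 3 show that this frequency can be tied to any prescribed compact sets of noise laws. The gap between the conditions $\E\rho<1$ and $\E\ln\rho<0$ also makes null recurrence occur on open sets of coefficients.

\subsection*{(2) Scope of the results}

The theorems rule out any ranking of restocking patterns with equal growth rates that is valid for all Lotka--Volterra communities. Such a ranking needs assumptions on the interactions. The theorems do not say that typical communities are this sensitive. Our communities have interactions of both signs, widely separated time scales and weak noise on most species. We give no bound on their size in Theorems~\ref{main} and~\ref{harvest}. Collapse means that the smallest abundance tends to zero, and the identity of the rarest species keeps changing.

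Three questions remain open. The first is the least number of species for which Theorem~\ref{six} holds. The second is whether Theorem~\ref{main} holds with a number of species independent of the sets. The third is whether both theorems remain true for purely competitive communities.

\begin{thebibliography}{99}
\bibitem{DZ} W. Deng, F. Zhang, Optimal harvesting of a stochastic logistic model driven by one-sided tempered stable process, arXiv:2605.15624 (2026).
\bibitem{BMYY} J. Bao, X. Mao, G. Yin, C. Yuan, Competitive Lotka--Volterra population dynamics with jumps, Nonlinear Anal. 74 (2011).
\bibitem{LB} M. Liu, C. Bai, Optimal harvesting of a stochastic mutualism model with L\'evy jumps, Appl. Math. Comput. 276 (2016).
\bibitem{RO} J. Ramirez Osorio, Coexistence and extinction in stochastic Lotka--Volterra systems with Volterra--Lyapunov stable interactions, arXiv:2610.28174 (2026).
\bibitem{HN} A. Hening, D. H. Nguyen, Coexistence and extinction for stochastic Kolmogorov systems, Ann. Appl. Probab. 28 (2018).
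\bibitem{HNS} A. Hening, D. H. Nguyen, S. J. Schreiber, A classification of the dynamics of three-dimensional stochastic ecological systems, Ann. Appl. Probab. 32 (2022).
\bibitem{BL} M. Bena\"im, C. Lobry, Lotka Volterra in fluctuating environment or ``how switching between beneficial environments can make survival harder'', arXiv:1412.1107.
\bibitem{FMS} E. Ferragu, A. Marguet, C. Smadi, Competitive Lotka--Volterra systems with random catastrophes: invasion fitnesses and reversal of the competitive hierarchy, arXiv:2610.29888 (2026).
\bibitem{ML} R. M. May, W. J. Leonard, Nonlinear aspects of competition between three species, SIAM J. Appl. Math. 29 (1975).
\bibitem{FMM} G. Fayolle, V. A. Malyshev, M. V. Menshikov, Topics in the Constructive Theory of Countable Markov Chains, Cambridge University Press, 1995.
\bibitem{FK} S. Foss, A. Kovalevskii, A stability criterion via fluid limits and its application to a polling system, Queueing Syst. 32 (1999).
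\bibitem{CFK} N. Chernova, S. Foss, B. Kim, A polling system whose stability region depends on the whole distribution of service times, Oper. Res. Lett. 41 (2013).
\bibitem{Br} M. Bramson, A positive recurrent reflecting Brownian motion with divergent fluid path, Ann. Appl. Probab. 21 (2011).
\bibitem{Dai} J. G. Dai, On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models, Ann. Appl. Probab. 5 (1995).
\bibitem{OO} N. O'Connell, J. Ortmann, Product-form invariant measures for Brownian motion with drift satisfying a skew-symmetry type condition, arXiv:1201.5586.
\bibitem{Bre} L. Brenig, Complete factorisation and analytic solutions of generalized Lotka--Volterra equations, Phys. Lett. A 133 (1988).
\bibitem{Sm} S. Smale, On the differential equations of species in competition, J. Math. Biol. 3 (1976).
\bibitem{KV} V. Kozlov, S. Vakulenko, On chaos in Lotka--Volterra systems: an analytical approach, Nonlinearity 26 (2013).
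\bibitem{BK} A. Bernard, A. El Kharroubi, R\'egulations d\'eterministes et stochastiques dans le premier ``orthant'' de $\mathbb R^n$, Stochastics Stochastics Rep. 34 (1991).
\bibitem{MTbook} S. P. Meyn, R. L. Tweedie, Markov Chains and Stochastic Stability, Springer, 1993.
\bibitem{MT} S. P. Meyn, R. L. Tweedie, Stability of Markovian processes II: continuous-time processes and sampled chains, Adv. Appl. Probab. 25 (1993).
\bibitem{BY} J. Bertoin, M. Yor, Exponential functionals of L\'evy processes, Probab. Surv. 2 (2005).
\end{thebibliography}

\end{document}
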